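\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ZF}{\mathsf{ZF}}
\newcommand{\ZFC}{\mathsf{ZFC}}
\newcommand{\OP}{\mathsf{OP}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\Wk}{\mathsf{W}}
\newcommand{\ACf}{\mathsf{AC}_{\mathrm{fin}}}
\newcommand{\TLQSR}{\mathit{3LQS}^{R}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bG}{\mathbf{G}}

\begin{document}

\title{On the implication problem for universal set-theoretic
principles without the axiom of choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \emph{universal principle} says that every nonempty set is the domain
of a model of a given purely universal formula over individuals and
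collections of ordered tuples. Examples are the ordering principle and
the axioms $\Ch_n$ of choice for $n$-element sets. With the axiom of
choice, Ramsey's procedure decides all such principles. Without it,
implications among the $\Ch_n$ are decidable by the Mostowski--Gauntt
theorem. Assuming that $\ZF$ is consistent, we prove a Rice theorem for
the whole class: for \emph{every} universal principle that is neither
provable nor refutable in $\ZF$, it is undecidable which universal
principles imply it, and which are equivalent to it. In the opposite
direction, we give a decision procedure for the universal principles
that follow from a finite list of axioms $\Ch_n$, and we exhibit a
single principle for which no such procedure exists. Finally, we express
universal principles as extension problems in the three-level
syllogistic $\TLQSR$.
\end{abstract}

\section{Introduction}

\emph{Computable set theory} asks which fragments of set theory can be
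handled by an algorithm \cite{CFO89,COO01}. One of its branches deals
with stratified languages, whose variables range over the individuals of
a domain $D$, over subsets of $D$, and over collections of such subsets
\cite{FO78,CC93}. Cantone and Nicolosi Asmundo \cite{CN13} introduced
the three-level quantified language $\TLQSR$, in which collection
variables are constrained by universal formulae, and proposed adding
ordered $n$-tuples of individuals. Ordered pairs are treated in
\cite{CN12}.

Tuples have an effect that a satisfiability test does not reveal. A
universal formula $\varphi$ can now say that a collection is a linear
order, or that it selects a point from each pair. The assertion
$[\varphi]$ that $\varphi$ can be satisfied \emph{over every domain} is
then a choice principle, which we call a \emph{universal principle}. The
ordering principle $\OP$ and the axioms $\Ch_n$ of choice for
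$n$-element sets have this form. We ask whether one can decide when one
universal principle implies another.

Two classical results suggest a positive answer. Ramsey's procedure
\cite{Ram30} decides every universal principle in $\ZFC$, and hence
every implication between two of them. In $\ZF$, Mostowski \cite{Mos45}
gave an effective group-theoretic condition under which finitely many
axioms $\Ch_n$ imply another one, and Gauntt \cite{Gau70} proved it
necessary; see also \cite{Tru73} and \cite[Chapter~7]{Jec73}. More
recently, the strength in $\ZF$ of compactness for a finite constraint
template has been related to algebraic properties of the template
\cite{RTW16,KTV23}.

In this paper we show that the answer is negative for every nontrivial
conclusion. \emph{We assume throughout that $\ZF$ is consistent.} Our
results are as follows.
\begin{itemize}
\item[(A)] For fixed $\psi$, the set of $\varphi$ such that
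$\ZF+[\varphi]\vdash[\psi]$ is decidable if and only if $[\psi]$ is
provable or refutable in $\ZF$. The same holds with equivalence in place
of implication (Corollary~\ref{cor:rice}).
\item[(B)] Given a finite set $J$ and a formula $\psi$, it is decidable
whether $\ZF+\{\Ch_n:n\in J\}\vdash[\psi]$ (Theorem~\ref{th:finite}).
This extends the decidability result of Mostowski and Gauntt from the
conclusions $\Ch_n$ to all universal principles.
\item[(C)] There is a single universal principle whose consequences
among the universal principles are undecidable
(Corollary~\ref{cor:hyp}).
\end{itemize}
Thus, among universal principles, one can decide what follows from choice
for pairs, but not what implies it.

For arbitrary sentences of set theory, statements like (A) are easy: one
takes the disjunction of a choice principle with a sentence describing a
computation (compare \cite[Theorem~5]{Car14}). A universal principle
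cannot describe a computation in this direct way, because Ramsey's
theorem makes the interpretation uniform on a large subdomain. We use
symmetry to prevent this. We construct a universal principle under which
any failure of $\OP$ forces finite structures to have automorphisms of
unbounded order. The cycles of these automorphisms then serve as
coordinate axes for a tiling. The main task is to find such a principle
that is compatible with the failure of an arbitrarily weak prescribed
one. For this we build a model of $\ZF$ from a torsion-free cover of a
finite symmetric group.

Several tools are borrowed. The continuity and support arguments follow
the analysis of Cohen's model by Halpern and L\'evy \cite{HL71}. Our
group is a profinite variant of the construction of Auslander and
Kuranishi \cite{AK57}; permutation models over the $p$-adic integers
appear in \cite{Bru90}. The proof of (B) builds on Mostowski's argument,
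on L\"auchli's model \cite{Lau64}, and on the use of homogeneous
structures in \cite{Plo69,Pin76}.

Section~\ref{sec:lang} defines universal principles.
Section~\ref{sec:systems} constructs the group and the model.
Section~\ref{sec:impl} proves (A) and (C), and Section~\ref{sec:finite}
proves (B). Section~\ref{sec:expr} gives the translation into $\TLQSR$,
and Section~\ref{sec:concl} lists some open questions.

\section{The language of universal principles}\label{sec:lang}

\subsection{Syntax and semantics}

We use individual variables $z_1,z_2,\ldots$ and collection variables
$R$, each with an arity $k\geq1$. A \emph{universal formula} has the
form $(\forall z_1)\ldots(\forall z_n)\varphi_0$, where $\varphi_0$ is a
propositional combination of atoms
\[
z_i=z_j\,,\qquad \langle z_{i_1},\ldots,z_{i_k}\rangle\in R
\]
in the variables $z_1,\ldots,z_n$. An interpretation consists of a
nonempty domain $D$ and a subset of $D^k$ for each collection variable of
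arity $k$. A model of a universal formula remains a model when it is
restricted to a nonempty subset of its domain.

\begin{definition}
For a universal formula $\varphi$, the \emph{universal principle}
$[\varphi]$ is the sentence of set theory ``every nonempty set is the
domain of a model of $\varphi$''.
\end{definition}

Conjunctions and disjunctions of universal formulae are universal, up to
prenexing. If $\varphi$ and $\psi$ share no collection variable, then
$\ZF$ proves
\begin{equation}\label{eq:lattice}
[\varphi\wedge\psi]\leftrightarrow[\varphi]\wedge[\psi]\,,\qquad
[\varphi\vee\psi]\leftrightarrow[\varphi]\vee[\psi]\,.
\end{equation}
For the second equivalence, take the union of a set carrying no model of
$\varphi$ and a set carrying no model of $\psi$. Whenever we join named
formulae by $\wedge$ or $\vee$, we first rename their collection
variables apart.

An \emph{enumeration} of an $n$-element set $S$ is a bijection from
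$\{1,\ldots,n\}$ to $S$. The following are universal principles, for
$n,m\geq2$.
\begin{itemize}
\item $\OP$: every set has a linear order.
\item $\Ch_n$: every family of $n$-element sets has a choice function.
\item $\Wk_m$: for every family of $m$-element sets, some function assigns
to each member a nonempty proper subset of the set of its enumerations.
\end{itemize}
For instance, the formula for $\Wk_m$ says that, for distinct
$z_1,\ldots,z_m$, some but not all permutations of
$\langle z_1,\ldots,z_m\rangle$ belong to $R$. We write $\ACf$ for the
axiom of choice for families of nonempty finite sets.

\subsection{Provable and refutable principles}

\begin{lemma}[in $\ZF$]\label{le:canon}
From a finite structure in a finite signature one can define, uniformly,
a single orbit of its automorphism group on its enumerations, and a
linear order on the points fixed by all its automorphisms.
\end{lemma}
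\begin{proof}
Take the enumerations that pull the structure back to the
lexicographically least possible structure on $\{1,\ldots,n\}$. They form
one orbit, so they all give the same number to a point fixed by every
automorphism. \qed
\end{proof}

A model is \emph{fully symmetric} if all permutations of its domain are
automorphisms. Part (a) of the next lemma is Ramsey's argument
\cite{Ram30}.

\begin{lemma}\label{le:ramsey}
Let $\varphi$ have $n$ quantifiers, and let $m=\max(n,2)$.
\begin{itemize}
\item[(a)] Either $\ZF+\OP\vdash[\varphi]$ or $\ZF\vdash\neg[\varphi]$,
and one can decide which.
\item[(b)] If $\varphi$ has a fully symmetric model of size $m$, then
$\ZF\vdash[\varphi]$. Otherwise $\ZF+[\varphi]\vdash\Wk_m$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Test whether $\varphi$ has a model on $\{1,\ldots,m\}$ in which the
membership of a tuple in a collection depends only on its order pattern.
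If so, the same patterns define a model on every nonempty linear order.
If not, by the finite Ramsey theorem some finite set carries no model.

(b) In the first case, equality patterns define a model on every nonempty
set. In the second, put a model of $\varphi$ on the union of the given
family and apply Lemma~\ref{le:canon} to each member. The orbit so
obtained never contains all enumerations. \qed
\end{proof}

So every universal principle independent of $\ZF$ lies between $\OP$ and
some $\Wk_m$.

\section{$\Gamma$-systems}\label{sec:systems}

In this section and the next, we fix $m\geq2$ and put $K=\Sym(m)$ and
$e=m!$. We write $\mathbb{Z}_q$ for the additive group of $q$-adic
integers.

\subsection{A torsion-free cover of $K$}

\begin{lemma}\label{le:group}
There is a torsion-free profinite group $\Gamma$ with an open normal
subgroup $\Lambda$ such that $\Gamma/\Lambda\cong K$ and $\Lambda$ is a
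product of finitely many groups $\mathbb{Z}_q$, for primes $q\leq m$.
\end{lemma}
\begin{proof}
Let $C\leq K$ have prime order $q$. A generator of $C$ and a set of left
coset representatives containing $1$ identify $K$ with
$(K/C)\times\mathbb{Z}/q$. Left multiplication by $g\in K$ then has the
form $(u,i)\mapsto(gu,i+a_{g,C}(u))$. If $1\neq g\in C$, then
$a_{g,C}(C)\neq0$.

Form the disjoint union of the sets $(K/C)\times\mathbb{Z}_{|C|}$, over
all such $C$. Let $\Gamma$ be the group of its permutations of the form
$(u,i)\mapsto(gu,i+a_C(u))$, where $g\in K$ and each
$a_C:K/C\to\mathbb{Z}_{|C|}$ is congruent to $a_{g,C}$ modulo $|C|$. It
maps onto $K$ with kernel
$\Lambda=\prod_C(|C|\,\mathbb{Z}_{|C|})^{K/C}$, which is torsion-free.
An element of $\Gamma$ of prime order would therefore lie over some $g$
of prime order. But for $C=\langle g\rangle$ such an element acts on
$\{C\}\times\mathbb{Z}_{|C|}$ as a nonzero translation, so it has
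infinite order. \qed
\end{proof}

We write $\Gamma$ multiplicatively. Let $d$ be the number of factors of
$\Lambda$, and put
\[
b=e^d,\qquad \Gamma_0=\Gamma,\qquad
\Gamma_{j+1}=\{a^{e^j}:a\in\Lambda\}\quad(j\geq0).
\]
The $\Gamma_j$ are open normal subgroups that form a neighbourhood base
at $1$, and $[\Gamma_j:\Gamma_{j+1}]\leq b$. For a prime $q$ and an open
subgroup $H\leq\Gamma$, put
\[
H^\flat=\{a^{q^2}:a\in H\cap\Lambda\}.
\]
Since $H\cap\Lambda\cong\Lambda$, this is an open normal subgroup of $H$
of index at most $e\,q^{2d}$. We code the elements of $\Gamma$ by subsets
of $\omega$. We also fix a dense sequence $\gamma_0,\gamma_1,\ldots$ in
$\Gamma$ and a list of its countably many clopen subsets. All of this is
explicit and needs no choice.

\begin{definition}
A \emph{$\Gamma$-system} consists of a linearly ordered set $I$, disjoint
nonempty sets $T_r$ $(r\in I)$ with simply transitive actions of
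$\Gamma$, and points $t_{rs}\in T_r$ for $r<s$.

An \emph{ordered $\Gamma$-set} is a set $X$ with a linear order and an
action of $\Gamma$ with open stabilizers. The action need not preserve the
order. We write $X_r$ for the set of $\Gamma$-equivariant maps
$T_r\to X$, and $U(X)$ for $\bigcup_{r\in I}X_r$. The members of $X_r$
have \emph{rank} $r$.
\end{definition}

Evaluation at any $t\in T_r$ is a bijection $X_r\to X$, and two such
bijections differ by an element of $\Gamma$. Hence every
$\Gamma$-invariant relation on $X$ transfers canonically to each $X_r$.
The orbits of $\Gamma$ on $X^k$ are finite, so they are linearly ordered
by their lexicographically least members.

\subsection{A model of $\ZF$}

\begin{proposition}\label{pr:model}
It is consistent with $\ZF$ that $\Wk_m$ fails and that there is a
$\Gamma$-system for which every set injects into $U(X)$ for some ordered
$\Gamma$-set $X$.
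\end{proposition}

With the usual conventions for relative consistency proofs, let $\fM$ be a
countable transitive model of $\ZFC+V{=}L$. Force with the nonempty
clopen subsets of $(2^\omega)^\omega\times\Gamma^{\omega\times\omega}$,
and let $\xi=((r_i)_i,(f_{ij})_{i,j})$ be the generic point. We work in
$\fM[\xi]$.

Let $I=\{r_i:i\in\omega\}$, ordered lexicographically. It has no largest
element. Let $T_{r_i}$ be the set of functions
$t:\{s\in I:s>r_i\}\to\Gamma$ of the form $t(r_j)=\gamma f_{ij}$, for
some $\gamma\in\Gamma$. The group $\Gamma$ acts on it by left
multiplication. For $r<s$, let $t_{rs}$ be the unique $t\in T_r$ with
$t(s)=1$. Put $\bT=(T_r)_{r\in I}$.

Let $\fN$ be the class of sets hereditarily definable from ordinals,
$\bT$, and finitely many members of $I$. The standard proof for
hereditarily ordinal definable sets shows that $\fN\models\ZF$
\cite[Chapter~13]{Jec03}. By reflection, there is a function $\Def$,
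definable from $\bT$, such that the sets definable from ordinals, $\bT$,
and a parameter $a$ are exactly the $\Def(\alpha,a)$ with $\alpha$ an
ordinal.

An \emph{$n$-mark} on $r\in I$ is a $\Gamma_n$-orbit in $T_r$. Any two
$n$-marks on $r$ are definable from each other, through an element of
the finite group $\Gamma/\Gamma_n$. An \emph{$n$-frame} is a finite tuple
of distinct members of $I$, each with an $n$-mark. It induces an
$n'$-frame for every $n'\leq n$. Its \emph{type} records
\begin{itemize}
\item the order of its reals and their first $n$ digits, and
\item for any two of its reals $r<s$, the coset $\Gamma_n t(s)$, where $t$
belongs to the mark on $r$.
\end{itemize}
Notice that the type does not depend on the mark on the largest real.

\begin{lemma}[Continuity]\label{le:cont}
Let a formula $\theta$, with ordinals and $\bT$ as parameters, hold of an
$n_0$-frame $a$. For all large $n$ there is an $n$-frame $a^*$ inducing $a$
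such that $\theta$ holds of the $n_0$-frame induced by any $n$-frame of the
same type as $a^*$.
\end{lemma}
\begin{proof}
Each of the following moves is a homeomorphism coded in $\fM$. It takes
$\xi$ to a generic point with the same extension and the same $\bT$:
\begin{itemize}
\item[(1)] permuting finitely many indices;
\item[(2)] multiplying on the left all $f_{ij}$ with a fixed $i$ by an
element of $\Gamma\cap\fM$;
\item[(3)] multiplying a single $f_{ij}$ with $r_j\leq r_i$ by such an
element.
\end{itemize}
As $\Gamma\cap\fM$ is dense, moves (1) and (2) make any frame of length $k$
\emph{standard}: its reals become $r_0,\ldots,r_{k-1}$, and the mark on
$r_i$ contains the function $r_j\mapsto f_{ij}$. So assume that $a$ is
standard.

Some condition containing $\xi$ forces $\theta$ of the standard
$n_0$-frame. Shrinking it, we may suppose that it specifies the first $n$
digits of $r_i$ and the coset of $f_{ij}$ modulo $\Gamma_n$ for all
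$i,j<l$, where $l\geq k$, $n\geq n_0$, and these digits separate the $l$
reals. Let $a^*$ be the standard $n$-frame.

Given $a'$ of the same type, make it standard. After moves (3), the new
generic point agrees with the condition on the indices below $k$. By
genericity, some further indices fit the rest of the condition, and a
move (1) sends them to $k,\ldots,l-1$. The resulting generic point lies in
the condition, and its standard $n$-frame is $a'$. \qed
\end{proof}

\begin{lemma}[Extension]\label{le:ext}
Let $(a,u,v)$ be an $n$-frame whose reals are separated by their first $n$
digits. Let $(a,u')$ have the type of $(a,u)$, where $u$ and $u'$ share no
real. Then there is $v'$, avoiding any prescribed finite set of reals, such
that $(a,u,v')$ and $(a,u',v')$ both have the type of $(a,u,v)$.
\end{lemma}
\begin{proof}
We look for new indices $i$, marking $r_i$ by the orbit of
$r_j\mapsto f_{ij}$. The requirements prescribe initial digits of the new
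reals, and cosets of finitely many $f_{ij}$ with $i$ or $j$ new. The two
lists of requirements overlap only on $(a,v')$, where they agree. They are
met by genericity. \qed
\end{proof}

A finite set $E\subseteq I$ \emph{supports} $x$ if $x$ is definable from
ordinals, $\bT$, and a frame whose set of reals is $E$.

\begin{lemma}\label{le:supp}
Every $x\in\fN$ has a least support.
\end{lemma}
\begin{proof}
It suffices to show that the intersection of two supports $E_1,E_2$ is a
support. Write $x=F(a,u)=F'(a,v)$, where $a,u,v$ are frames on
$E_1\cap E_2$, $E_1\setminus E_2$, $E_2\setminus E_1$, and the functions
$F,F'$ are definable from ordinals and $\bT$. By Lemma~\ref{le:cont} we may
refine the frames so that their digits separate their reals and
$F(a,u')=F'(a,v')$ whenever $(a,u',v')$ has the type of $(a,u,v)$.

Let $(a,u')$ have the type of $(a,u)$. If $u'$ and $u$ are disjoint,
Lemma~\ref{le:ext} gives $v'$ with $F(a,u')=F'(a,v')=F(a,u)$. Otherwise,
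use Lemma~\ref{le:ext} with an empty middle part to find $u''$ of the same
type over $a$, disjoint from both, and apply this argument twice. Thus $x$
is the common value of $F(a,u')$ for all $(a,u')$ of a certain type. A
type is a finite object, so $x$ is definable from ordinals, $\bT$, and $a$.
\qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{pr:model}.}
Each $t_{rs}$ lies in $\fN$, and $T_r\cap\fN=(\Gamma\cap\fN)\,t_{rs}$.
So the sets $T_r\cap\fN$ form a $\Gamma$-system in $\fN$. An equivariant
map on $T_r$ is determined by its restriction to $T_r\cap\fN$, and we
identify the two.

Let $D\in\fN$, and fix $r_*\in I$. For $x\in D$, let $E$ be its least
support with $r_*$ added, and let $r=\max E$. Let $n$ be least such that
$x$ is definable from ordinals, $\bT$, and an $n$-frame on $E$. For
$t\in T_r$, let $a(t)$ be the $n$-frame listing $E$ in increasing order,
with $r$ marked by the orbit of $t$ and each $r'<r$ by the orbit of
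$t_{r'r}$. Let $\alpha_x(t)$ be the least $\alpha$ such that
$x=\Def(\alpha,a(t))$.

Take an ordinal $\vartheta$ above all the $\alpha_x(t)$. Let $X$ be the set
of triples $(E,n,h)$ with $E\subseteq I$ finite and
$h:\Gamma/\Gamma_n\to\vartheta$. Order it lexicographically, and let
$\Gamma$ act by $(\delta h)(\gamma\Gamma_n)=h(\gamma\delta\Gamma_n)$. Send
$x$ to the map
\[
t\longmapsto\bigl(E,\ n,\ \gamma\Gamma_n\mapsto\alpha_x(\gamma t)\bigr).
\]
This map is equivariant and determines $x$. We have defined an injection
$D\to U(X)$ from $\bT$, $D$, and $r_*$, so it belongs to $\fN$.

Now let $X=\{1,\ldots,m\}$, with $\Gamma$ acting through $K$. Each $X_r$ has
$m$ elements, and its enumerations correspond bijectively to the $1$-marks
on $r$. Let $w\in\fN$ assign to each $r$ a nonempty set $w(r)$ of
$1$-marks. Take $r$ above a support of $w$, and a frame on that support
together with $r$ in which the mark on $r$ belongs to $w(r)$. Types ignore
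the mark on the largest real. By Lemma~\ref{le:cont}, every $1$-mark on $r$
belongs to $w(r)$. So $\Wk_m$ fails in $\fN$. \qed

\section{The implication problem for universal principles}\label{sec:impl}

We now write down universal formulae that have a model on every $U(X)$.
All the lemmas of this section are theorems of $\ZF$.

\subsection{Trees and tilings}

The formula $\beta$ has one binary and three quaternary collection
variables. It makes the following universal statements.
\begin{itemize}
\item[(B1)] $\preceq$ is a total preorder. We call $(x,y)$ \emph{close} if
$x\preceq y\preceq x$.
\item[(B2)] The close pairs carry a total preorder. Writing $\nu(x,y)$ for
the class of $(x,y)$, we have
\[
\nu(x,y)=\nu(y,x),\qquad \nu(x,z)\geq\min(\nu(x,y),\nu(y,z)),
\]
and $\nu(x,y)<\nu(x,x)$ for $x\neq y$. There are no $b+1$ mutually close
points such that $\nu$ is constant on the pairs of distinct ones.
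\item[(B3)] The close pairs carry a second total preorder $\sqsubseteq$ and
an equivalence $\equiv$. Each $\sqsubseteq$-class is a union of at most $e$
classes of $\equiv$.
\item[(B4)] Call a close pair $(x,y)$ a \emph{step} if $x\neq y$ and
$(x,x)\equiv(y,y)$. The $\equiv$-class of a step is the graph of an
injective partial function.
\end{itemize}

\begin{lemma}\label{le:beta}
Every nonempty $U(X)$ is the domain of a model of $\beta$.
\end{lemma}
\begin{proof}
Let $\preceq$ compare points by rank and then by $\Gamma$-orbit. Let
$\sqsubseteq$ compare close pairs in the same way. Let
$\nu(x,y)\leq\infty$ be the supremum of the $j$ such that $x$ and $y$ lie
in one $\Gamma_j$-orbit. Let $\equiv$ relate close pairs that have the same
rank and lie in one $\Lambda$-orbit. Then (B1)--(B3) follow from
$[\Gamma_j:\Gamma_{j+1}]\leq b$ and $[\Gamma:\Lambda]=e$. For (B4), identify
$X_r$ with $X$. A step has the form $(x,ax)$ with $a\in\Lambda$. Since
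$\Lambda$ is abelian, its $\equiv$-class is contained in the graph of $a$.
\qed
\end{proof}

\begin{lemma}\label{le:tree}
Assume $[\beta]$. Suppose that, for every family of sets of size at most
$b$, some function assigns a linear order to each member. Then $\OP$ holds.
\end{lemma}
\begin{proof}
Take a model of $\beta$ on the given set. For a close pair with $x\neq y$,
its \emph{ball} is $\{z:\nu(x,z)\geq\nu(x,y)\}$. The least value of $\nu$
on the ball is $\nu(x,y)$. The relation $\nu(z,z')>\nu(x,y)$ partitions the
ball into at most $b$ \emph{children}. Order the children of every ball.
Compare $x$ and $y$ by $\preceq$ if they are not close, and otherwise by the
children of their ball that contain them. Three close points either lie in
distinct children of one ball, or two of them lie in one child and the third
in another. In both cases the comparison is transitive. \qed
\end{proof}

A \emph{domino system} $\Dom$ is a finite set of tiles with horizontal and
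vertical compatibility relations. We say that $\Dom$ \emph{tiles} if it has
a correct tiling of $\omega\times\omega$. The formula $\chi_\Dom$ extends
$\beta$ by one quaternary variable per tile. It adds that no quadruple
carries two tiles and that, for every step $(x,y)$:
\begin{itemize}
\item[(T1)] $(x,y,x,x)$ carries a tile;
\item[(T2)] if $(x,y,z,w)$ carries a tile, $(z,z')\equiv(x,y)$, and
$z'\neq x$, then $(x,y,z',w)$ carries a tile allowed to its right;
\item[(T3)] if $(x,y,z,w)$ carries a tile, $(w,w')\equiv(x,y)$, and
$w'\neq x$, then $(x,y,z,w')$ carries a tile allowed above it.
\end{itemize}

\begin{lemma}\label{le:clock}
\begin{itemize}
\item[(a)] $\OP$ implies $[\chi_\Dom]$.
\item[(b)] If $\Dom$ tiles, then $[\beta]$ implies $[\chi_\Dom]$.
\item[(c)] If $\Dom$ does not tile, there is $k\geq1$ such that
$\sigma^k=1$ for every automorphism $\sigma$ of every finite model of
$\chi_\Dom$.
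\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $\preceq$ be a linear order. Only diagonal pairs are close. Make
them all equivalent in (B2) and (B3). There are no steps, and we place no
tiles.

(b) Fix a tiling and a model of $\beta$. For a step $(x,y)$, let $f$ be the
partial injection given by (B4). If $z=f^i(x)$ and $w=f^j(x)$, with $i$ and
$j$ least, put the tile at position $(i,j)$ on $(x,y,z,w)$. If $f(z)$ is
defined and differs from $x$, its least index is $i+1$, by injectivity. So
(T1)--(T3) hold.

(c) By K\"onig's lemma for a countable tree, there is $n\geq2$ such that
$\Dom$ cannot tile the $n\times n$ square. An automorphism $\sigma$ of a
finite model preserves each class of $\preceq$ and of $\sqsubseteq$. Hence
$\tau=\sigma^{e!}$ preserves each class of $\equiv$. Suppose that $x$ lies on
a cycle of $\tau$ of length at least $n$. Then $(x,\tau x)$ is a step, and
$(\tau^ix,\tau^{i+1}x)\equiv(x,\tau x)$ for all $i$. By (T1)--(T3), the
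quadruples $(x,\tau x,\tau^ix,\tau^jx)$ with $i,j<n$ carry a correct tiling
of the square, a contradiction. So we can take $k=e!\,n!$. \qed
\end{proof}

\subsection{Lifting cyclic symmetries}

Fix a prime $q$. A \emph{$q$-cycle} in a set is a $q$-tuple of distinct
points, taken up to cyclic shift. Its $q$ representatives are its
\emph{listings}. We construct a formula $\lambda_q$ that encloses every
$q$-cycle in a finite structure in which no automorphism of order $q$
rotates it. The other points of this structure will be classes of tuples
from the domain. Put
\[
B=2^{e\,q^{2d}},\qquad \ell=q(d+1)(d+2).
\]

The formula $\lambda_q$ speaks of a total preorder, whose classes we call
\emph{ranks}. A tuple is \emph{flat} if all its entries have the same rank.
An \emph{anchor} of rank $r$ is a pair $(\bar p,Y)$, where $\bar p$ is a
possibly empty tuple of length at most $e\ell$, $Y$ is a $q$-cycle, and all
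their points have rank $r$. A \emph{context} for this anchor is a flat
$(d+1)$-tuple of rank at least $r$. A \emph{configuration} is a sequence
\[
(\bar p;\ y_1,\ldots,y_q;\ \bar c_1,\ldots,\bar c_q)
\]
in which $(y_1,\ldots,y_q)$ is a listing of $Y$ and the $\bar c_j$ are
contexts for the anchor $(\bar p,Y)$. Finitely many further collection
variables encode the data in (L1) and (L2) below. The formula $\lambda_q$
says the following.
\begin{itemize}
\item[(L1)] Every flat tuple $\bar p$ of length at most $e\ell$ has one
\emph{weight} $\iota(\bar p)\in\{1,\ldots,e\}$, and extending a tuple does
not increase its weight. The empty tuple has weight $e$ by convention.
\item[(L2)] For each anchor, its contexts carry an equivalence relation with
at most $B$ classes. Each configuration has one \emph{colour} out of
$(qB)^q$. The colour is unchanged if a context is replaced by an equivalent
one.
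\end{itemize}
Call a configuration \emph{balanced} if it has the same colour as
\[
(\bar p;\ y_2,\ldots,y_q,y_1;\ \bar c_2,\ldots,\bar c_q,\bar c_1).
\]
\begin{itemize}
\item[(L3)] In a balanced configuration, $\bar c_1$ has the same rank as
$y_1$.
\item[(L4)] Let $|\bar p|\leq(e-1)\ell$, and suppose that the configurations
\[
(\bar p\,y^1_1\cdots y^{i-1}_1;\ y^i_1,\ldots,y^i_q;\
\bar c^{\,i}_1,\ldots,\bar c^{\,i}_q),\qquad i=1,\ldots,d+1,
\]
are balanced, that all their points have one rank, and that
$\bar c^{\,i}_1=(y^1_1,\ldots,y^{d+1}_1)$ for all $i$. Let $\bar w$ be the
$\ell$-tuple listing all the $y^i_j$ and all entries of the
$\bar c^{\,i}_j$. Then $\iota(\bar p\,\bar w)<\iota(\bar p)$.
\end{itemize}
Each condition quantifies universally over boundedly many points, so
$\lambda_q$ is a universal formula. Condition (L3) will deal with the cycles
that have a point of higher rank above them, and (L4) with those of top rank.

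\begin{lemma}\label{le:lambda}
Every nonempty $U(X)$ is the domain of a model of $\lambda_q$.
\end{lemma}
\begin{proof}
\emph{The interpretation.} Ranks are those of $U(X)$. For $\bar p$ in $X_r$,
let $\iota(\bar p)$ be the order of the image in $\Gamma/\Lambda$ of the
pointwise stabilizer of $\bar p(t)$. This does not depend on $t\in T_r$, and
(L1) holds.

Let $(\bar p,Y)$ be an anchor of rank $r$. Its evaluations at the points of
$T_r$ form a finite $\Gamma$-orbit, which inherits a linear order from $X$.
Let $(\bar p_0,Y_0)$ be its least member, and let $H$ be the stabilizer of
this member. Thus $H$ fixes $\bar p_0$ and acts on $Y_0$ by rotations. Call
$t\in T_r$ \emph{admissible} if the anchor evaluates to $(\bar p_0,Y_0)$ at
$t$. The admissible points form one $H$-orbit.

The set $F=\pow(H/H^\flat)$ has at most $B$ elements. The group $H$ acts on
it by left multiplication, and our list of clopen sets orders it. For
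admissible $t$, define a map $\kappa_t$ from contexts to $F$ as follows.
\begin{itemize}
\item If $\bar c$ has rank $r$, then $\kappa_t(\bar c)$ is the set of cosets
$hH^\flat$ with $h\in H$ such that $h^{-1}\bar c(t)$ is least in its
$H$-orbit.
\item If $\bar c$ has rank $s>r$, let $t'$ be the first admissible point in
the sequence $\gamma_0t_{rs},\gamma_1t_{rs},\ldots$ It exists because $H$ is
open. Write $t=ht'$, and put $\kappa_t(\bar c)=\{hH^\flat\}$.
\end{itemize}
In both cases $\kappa_{ht}=h\kappa_t$ for $h\in H$. Declare two contexts
equivalent if $\kappa_t$ agrees on them. Let the colour of a configuration be
the position of the $H$-orbit of
\[
(y_1(t),\ldots,y_q(t),\kappa_t(\bar c_1),\ldots,\kappa_t(\bar c_q))
\]
among the $H$-orbits on $Y_0^q\times F^q$, ordered by their least members.
These definitions do not depend on $t$, and (L2) holds.

\smallskip
To verify (L3) and (L4) in rank $r$, identify $X_r$ with $X$ by evaluating at
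one arbitrary point of $T_r$. Changing the point of evaluation only
conjugates $H$ and $H^\flat$. So, writing now $H$ for the stabilizer of the
anchor itself, we have a map $\kappa$ from its contexts to an $H$-set, with
these properties:
\begin{itemize}
\item[(i)] on contexts of rank $r$ the map $\kappa$ is $H$-equivariant, and
the stabilizer of $\kappa(\bar c)$ is $H^\flat H_{\bar c}$, where $H_{\bar c}$
is the stabilizer of $\bar c$ in $H$;
\item[(ii)] for $\bar c$ of higher rank, the stabilizer of $\kappa(\bar c)$ is
$H^\flat$;
\item[(iii)] for a balanced configuration, some $g\in H$ satisfies
$gy_j=y_{j+1}$ and $g\kappa(\bar c_j)=\kappa(\bar c_{j+1})$ for all $j$ modulo
$q$. In particular, $g^q$ fixes $\kappa(\bar c_1)$.
\end{itemize}

\emph{Verification of (L3).} Suppose that $\bar c_1$ has higher rank. By (ii)
and (iii), $g^q=a^{q^2}$ for some $a\in H\cap\Lambda$. The elements $a$ and
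$gag^{-1}$ of the torsion-free abelian group $\Lambda$ have the same $q^2$-th
power, so they are equal. Hence $(ga^{-q})^q=1$. As $\Gamma$ is torsion-free,
$g=a^q$. But $a$ acts on $Y$ by a rotation, so $a^q$ fixes $y_1$. This
contradicts $gy_1=y_2$.

\smallskip
\emph{Verification of (L4).} Suppose that
$\iota(\bar p\,\bar w)=\iota(\bar p)$. Let $H_i,\kappa_i,g_i$ belong to the
$i$-th configuration, and put $\bar c=(y^1_1,\ldots,y^{d+1}_1)$. The
stabilizers of $\bar p$ and of $\bar p\,\bar w$ have the same image in
$\Gamma/\Lambda$, and $g_i$ fixes $\bar p$. So $g_i=a_ik_i$, where
$a_i\in\Lambda$ and $k_i$ fixes $\bar p\,\bar w$. Then $k_i\in H_i$, and by (i)
it fixes every $\kappa_i(\bar c^{\,i}_j)$. Therefore $a_i\in H_i\cap\Lambda$
also satisfies (iii).

By (i), $a_i^q=v_i^{q^2}s_i$, where $v_i\in H_i\cap\Lambda$ and $s_i$ lies in
the stabilizer $\Lambda_{\bar c}$ of $\bar c$ in $\Lambda$. Put
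$u_i=a_iv_i^{-q}$. Then $u_i^q\in\Lambda_{\bar c}$. Moreover, $u_i$ fixes
$y^j_1$ for $j<i$ and rotates the $i$-th cycle by one place.

Consider a product $\prod_iu_i^{n_i}$ with $0\leq n_i<q$ and some $n_i\neq0$.
If $j$ is least with $n_j\neq0$, the product moves $y^j_1$, so it is not in
$\Lambda_{\bar c}$. Thus $\Lambda/\Lambda_{\bar c}$ contains
$(\mathbb{Z}/q)^{d+1}$. This is impossible in a finite abelian group generated
by $d$ elements. \qed
\end{proof}

\begin{lemma}[Lifting]\label{le:lift}
Assume $[\lambda_q]$. For every set $D$, some function assigns to each
$q$-cycle $Y$ in $D$ a finite structure $S(Y)$, in a fixed finite signature,
such that:
\begin{itemize}
\item[(a)] $S(Y)$ contains the points of $Y$, and the successor relation of
$Y$ is one of its relations;
\item[(b)] every automorphism $\sigma$ of $S(Y)$ with $\sigma^q=1$ fixes each
point of $Y$.
\end{itemize}
\end{lemma}
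\begin{proof}
Take a model of $\lambda_q$ on $D$. If the points of $Y$ do not all have the
same rank, let $S(Y)$ be $Y$ with a predicate for its points of least rank.
Since $q$ is prime, no nontrivial rotation preserves this predicate.

For an anchor $(\bar p,Y)$, let $S(\bar p,Y)$ be the disjoint union of the
points of $Y$ and the classes of contexts. Its relations are the successor
relation and, for each colour, the set of tuples
$(y_1,\ldots,y_q,[\bar c_1],\ldots,[\bar c_q])$ of that colour. By (L2) it is
finite and well defined. Call the anchor \emph{bad} if $S(\bar p,Y)$ violates
(b). In that case some automorphism $\sigma$ with $\sigma^q=1$ rotates $Y$ by
one place. Taking $\bar c_{j+1}\in\sigma^j[\bar c_1]$, we see that
\begin{itemize}
\item[$(*)$] for a bad anchor, any listing of $Y$ and any context $\bar c_1$
can be completed to a balanced configuration.
\end{itemize}

If $Y$ lies in one rank that is not the largest, then $(\emptyset,Y)$ is not
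bad, by $(*)$ and (L3). We put $S(Y)=S(\emptyset,Y)$.

Suppose finally that there is a largest rank, and work inside it. Starting
from the empty tuple, append $\ell$-tuples for as long as the weight can be
lowered. This gives $\bar p$ with $|\bar p|\leq(e-1)\ell$ and
$\iota(\bar p\,\bar w)=\iota(\bar p)$ for all $\ell$-tuples $\bar w$. Now, for
$i=1,\ldots,d+1$, try to pick a cycle $Y_i$, with a listing
$(y^i_1,\ldots,y^i_q)$, such that the anchor
$(\bar p\,y^1_1\cdots y^{i-1}_1,Y_i)$ is bad. All contexts for these anchors
have the largest rank. So if all $d+1$ attempts succeeded, $(*)$ would
contradict (L4). Hence there is a tuple $\bar p'$ such that no anchor
$(\bar p',Y)$ of largest rank is bad, and we put $S(Y)=S(\bar p',Y)$. Only
finitely many choices have been made. \qed
\end{proof}

\subsection{Undecidability}

Let $\varphi_m$ be the conjunction of $\beta$ and of the $\lambda_q$ for all
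primes $q\leq b$.

\begin{theorem}\label{th:main}
For every $m\geq2$, the universal formula $\varphi_m$ and the computable map
$\Dom\mapsto\chi_\Dom$ have the following properties.
\begin{itemize}
\item[(a)] $\ZF+\OP\vdash[\varphi_m]$.
\item[(b)] $\ZF+[\varphi_m]+\neg\Wk_m$ is consistent, if $\ZF$ is.
\item[(c)] $\ZF+[\varphi_m]\vdash\ [\chi_\Dom]\leftrightarrow
(\OP\vee\Dom\text{ tiles})$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemmas~\ref{le:beta} and~\ref{le:lambda}, every nonempty set that injects
into some $U(X)$ is the domain of a model of $\varphi_m$. Part (b) now follows
from Proposition~\ref{pr:model}. For (a), take a one-point $I$ with
$T_r=\Gamma$, and let $\Gamma$ act trivially on a linearly ordered set $X$.

The implication from right to left in (c) is Lemma~\ref{le:clock}(a,b). For
the converse, assume $[\varphi_m]$ and $[\chi_\Dom]$, and suppose that $\Dom$
does not tile. Take $k$ from Lemma~\ref{le:clock}(c). By Lemma~\ref{le:tree},
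it suffices to order, simultaneously, all nonempty subsets of size at most $b$
of a given set $D_0$.

Define $D_0\subseteq D_1\subseteq\cdots\subseteq D_k$ as follows. Apply
Lemma~\ref{le:lift} to $D_j$, for each prime $q\leq b$. Obtain $D_{j+1}$ by
adjoining, for each cycle $Y$, a separate copy of the points of $S(Y)$ outside
$Y$. Then put a model of $\chi_\Dom$ on $D_k$. This takes finitely many
choices.

Let $S_0\subseteq D_0$ with $1\leq|S_0|\leq b$. Let $S_{j+1}$ be the union of
$S_j$ and of the structures $S(Y)$ attached at stage $j$ to the cycles in
$S_j$. Make the finite set $S_k$ into a structure with
\begin{itemize}
\item the relations of the model of $\chi_\Dom$;
\item a predicate for each $S_j$;
\item for each $j$ and $q$, relations giving the universe and the relations of
each $S(Y)$ attached at stage $j$, with an arbitrary listing of $Y$ in $q$
extra arguments.
\end{itemize}
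For an automorphism $\sigma$ of $S_k$, a prime $q\leq b$, and $j<k$, we have
\begin{equation}\label{eq:descent}
\text{if $\sigma^q$ is the identity on $S_{j+1}$, then $\sigma$ is the
identity on $S_j$.}
\end{equation}
Indeed, otherwise $\sigma$ has a $q$-cycle $Y$ in $S_j$. It then restricts to
an automorphism of $S(Y)$ that violates Lemma~\ref{le:lift}(b).

Suppose that some automorphism of $S_k$ moves a point of $S_0$. A suitable
power $\sigma$ of it acts on $S_0$ with prime order $q\leq b$ and has order
$q^i$ on $S_k$. By Lemma~\ref{le:clock}(c), $q^i$ divides $k$, so $i\leq k$.
Applying (\ref{eq:descent}) to $\sigma^{q^{i-1}},\ldots,\sigma^q,\sigma$ in
turn, we find that $\sigma$ is the identity on $S_{k-i}\supseteq S_0$, a
contradiction. So all automorphisms fix $S_0$ pointwise, and
Lemma~\ref{le:canon} orders $S_0$, uniformly. \qed
\end{proof}

We use the theorem of Gurevich and Koryakov \cite{GK72} (see also
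\cite{BGG97}): no decidable set of domino systems contains all those that do
not tile and none of those that have a doubly periodic tiling. Both properties
have finite witnesses. So $\ZF$ proves ``$\Dom$ does not tile'' in the first
case and ``$\Dom$ tiles'' in the second. By Theorem~\ref{th:main},
\begin{equation}\label{eq:cases}
\begin{array}{ll}
\ZF\vdash[\varphi_m\wedge\chi_\Dom]\leftrightarrow\OP
&\quad\text{if $\Dom$ does not tile,}\\[2pt]
\ZF\vdash[\varphi_m\wedge\chi_\Dom]\leftrightarrow[\varphi_m]
&\quad\text{if $\Dom$ has a doubly periodic tiling.}
\end{array}
\end{equation}

\begin{corollary}\label{cor:between}
Assume that $\ZF$ is consistent. Let $\Sigma$ be a sentence of set theory such
that $\ZF+\OP\vdash\Sigma$ and $\ZF+\Sigma\vdash\Wk_m$ for some $m\geq2$. Then
$\{\varphi:\ZF+[\varphi]\vdash\Sigma\}$ is undecidable. This applies to $\OP$,
to $\ACf$, and to every $\Ch_n$ with $n\geq2$.
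\end{corollary}
\begin{proof}
The formula $\varphi_m\wedge\chi_\Dom$ belongs to this set in the first case
of (\ref{eq:cases}). By Theorem~\ref{th:main}(b), it does not in the second.
\qed
\end{proof}

\begin{corollary}[Rice theorem]\label{cor:rice}
Assume that $\ZF$ is consistent. For a universal formula $\psi$, the following
are equivalent:
\begin{itemize}
\item[(a)] $[\psi]$ is provable or refutable in $\ZF$;
\item[(b)] $\{\varphi:\ZF\vdash[\varphi]\to[\psi]\}$ is decidable;
\item[(c)] $\{\varphi:\ZF\vdash[\varphi]\leftrightarrow[\psi]\}$ is decidable.
\end{itemize}
Moreover, it is decidable whether (a) holds.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}(b), $\ZF$ proves no $\Wk_m$. So Lemma~\ref{le:ramsey}
decides both provability and refutability of universal principles. This gives
the last assertion, and shows that (a) implies (b) and (c).

If (a) fails, then by Lemma~\ref{le:ramsey} the principle $[\psi]$ follows from
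$\OP$ and implies some $\Wk_m$. So (b) fails by Corollary~\ref{cor:between}.
By (\ref{eq:lattice}), the principle $[\varphi]$ implies $[\psi]$ exactly when
$[\varphi\vee\psi]$ is equivalent to $[\psi]$. So (c) fails too. \qed
\end{proof}

\begin{corollary}\label{cor:hyp}
If $\ZF$ is consistent, then $\{\psi:\ZF+[\varphi_2]\vdash[\psi]\}$ is
undecidable.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}, this set contains $\chi_\Dom$ if $\Dom$ has a doubly
periodic tiling. It does not contain $\chi_\Dom$ if $\Dom$ does not tile, since
$[\varphi_2]$ does not imply $\OP$. \qed
\end{proof}

For fixed $m$, the formulae $\varphi_m\wedge\chi_\Dom$ have bounded arities and
quantifier prefixes of bounded length. So bounding the prefixes, as is done for
the sublanguages $(\TLQSR)^h$ in \cite{CN13}, does not restore decidability once
the bound is large enough for the given conclusion.

\section{A decision procedure for the consequences of finite choice}
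\label{sec:finite}

Let $J$ be either a finite set of integers $\geq2$ or the set of all integers
$\geq2$. Let $\Ch_J$ be the conjunction of the $\Ch_n$ with $n\in J$ in the
first case, and $\ACf$ in the second.

Following Mostowski's idea, call a finite group \emph{$J$-good} if every action
of one of its subgroups on a set of size in $J$ has a fixed point. This is
decidable. When $J$ is infinite, it means that the group is trivial. A
\emph{decoration} of a finite set $S$ is an orbit of a $J$-good subgroup of
$\Sym(S)$ on the enumerations of $S$. That subgroup is the stabilizer of the
decoration. A set is \emph{$k$-decorated} if each of its nonempty subsets of
size at most $k$ is given a decoration. No compatibility between these
decorations is required.

\begin{definition}
Let $\psi$ have $n$ quantifiers and arities at most $k$. A \emph{$J$-scheme} for
$\psi$ is a rule that decides each atom $\langle x_1,\ldots,x_j\rangle\in R$
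from the isomorphism type of the $k$-decorated set $\{x_1,\ldots,x_j\}$ with the
tuple named. It is \emph{sound} if it defines a model of $\psi$ on every
nonempty $k$-decorated set with at most $n$ elements.
\end{definition}

There are finitely many schemes, and soundness can be tested. A sound scheme
defines a model of $\psi$ on every nonempty $k$-decorated set.

\begin{lemma}[in $\ZF+\Ch_J$]\label{le:decorate}
For each fixed $k$, every set can be $k$-decorated.
\end{lemma}
\begin{proof}
If $J$ is infinite, choose one enumeration of each subset. Let $J$ be finite.
For each subset $S$ of size at most $k$, let $P_S$ be the powerset of the set of
its enumerations. For all $S$ and all $n\in J$, choose a point from every
$n$-element subset of $P_S\times\{1,\ldots,n\}$. Let $G\leq\Sym(S)$ be the group
preserving the choices made for $S$. As in Lemma~\ref{le:canon}, the
enumerations that pull these choices back to the least possible pattern form one
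$G$-orbit.

It remains to see that $G$ is $J$-good. Let $G''\leq G'\leq G$, and let
$\varepsilon$ enumerate $S$. The stabilizer of $G''\varepsilon\in P_S$ is $G''$.
So every transitive $G'$-set embeds in $P_S$, and every $G'$-set of size $n$ is
isomorphic to an invariant subset of $P_S\times\{1,\ldots,n\}$. If $n\in J$, the
point chosen from that subset is fixed by $G'$. \qed
\end{proof}

For the converse we need a second model. In $\fM$, decorate all nonempty finite
subsets of $\omega$ in such a way that every finite extension of a finite
substructure is realized. This is done by a routine enumeration, since distinct
subsets are decorated independently. By back-and-forth, the resulting structure
is homogeneous.

Add Cohen reals $r_{ij}$ $(i,j\in\omega)$. Call the sets
$\{r_{ij}:j\in\omega\}$ \emph{blocks}, and let $\bG$ be the copy of our
structure on the set of blocks. Let $\fN'$ be the model of $\ZF$ formed by the
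sets hereditarily definable from ordinals, $\bG$, and finitely many $r_{ij}$.
Define $\Def$ as before, with $\bG$ in place of $\bT$. A \emph{frame} is now a
finite tuple of distinct blocks and reals that includes the block of each of its
reals. Its \emph{$n$-type} records the decorated structure on its blocks, the
block of each real, and the first $n$ digits of each real. A \emph{support} of
$x$ is the set of entries of a frame from which, with ordinals and $\bG$, the
set $x$ is definable.

\begin{lemma}\label{le:second}
If a formula with ordinals and $\bG$ as parameters holds of a frame, then for all
large $n$ it holds of every frame of the same $n$-type. Every member of $\fN'$
has a least support.
\end{lemma}
\begin{proof}
Take a condition forcing the formula, and let $n$ exceed all digit positions it
mentions. An automorphism of the ground structure, followed by finite
permutations inside blocks, moves any frame of the same $n$-type to the indices
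of the given one. Every block is dense in $2^\omega$, so further finite
permutations inside blocks satisfy the rest of the condition. These moves
preserve genericity and $\bG$. This proves the first assertion.

The analogue of Lemma~\ref{le:ext} holds when $a$, $(a,u)$ and $(a,v)$ are frames
and $u,u'$ are disjoint. Indeed, the decorations prescribed for $(a,u,v')$ and
for $(a,u',v')$ agree on their overlap $(a,v')$, and the remaining new subsets
can be decorated arbitrarily. So the new blocks exist, outside any given finite
set, and the new reals exist by density. The proof of Lemma~\ref{le:supp} used
only continuity and extension, so it applies. \qed
\end{proof}

\begin{lemma}\label{le:CJ}
$\fN'\models\Ch_J$.
\end{lemma}
\begin{proof}
Let $Y\in\fN'$ with $|Y|\in J$. We define a member of $Y$, uniformly from $Y$ and
$\bG$. Let $E$ be the union of the least supports of the members of $Y$, and let
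$S$ be its set of blocks. Let $\Delta$ be the decoration of $S$, with stabilizer
$G$. If $S$ is empty, let $\Delta$ consist of the empty enumeration.

For $\varepsilon\in\Delta$, let $a(\varepsilon)$ be the frame listing the blocks
according to $\varepsilon$ and then the reals of $E$ in increasing order. For
$y\in Y$, let $\alpha_y(\varepsilon)$ be the least $\alpha$ with
$y=\Def(\alpha,a(\varepsilon))$. The functions $\alpha_y$ are distinct. The group
$G$ acts on the functions from $\Delta$ to the ordinals. Let $G'$ be the
stabilizer of $\{\alpha_y:y\in Y\}$. Since $G$ is $J$-good, $G'$ fixes some
$\alpha_y$.

For $\varepsilon\in\Delta$ and $\pi\in\varepsilon^{-1}\Delta\subseteq\Sym(|S|)$,
put $\alpha^\varepsilon_y(\pi)=\alpha_y(\varepsilon\pi)$. Such functions, and
finite sets of them, have a definable well-ordering. The $\varepsilon$ that
minimize $\{\alpha^\varepsilon_y:y\in Y\}$ form one $G'$-orbit. If $G'$ fixes
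$\alpha_y$, then $\alpha^\varepsilon_y$ is the same for all these $\varepsilon$.
Among such $y$, choose the one for which this function is least. \qed
\end{proof}

\begin{theorem}\label{th:finite}
Assume that $\ZF$ is consistent. Then $\ZF+\Ch_J\vdash[\psi]$ if and only if
$\psi$ has a sound $J$-scheme. Hence it is decidable, given a finite $J$ and a
universal formula $\psi$, whether $\ZF+\Ch_J\vdash[\psi]$. It is also decidable
whether $\ZF+\ACf\vdash[\psi]$.
\end{theorem}
\begin{proof}
A sound scheme yields a proof of $[\psi]$, by Lemma~\ref{le:decorate}.
Conversely, by Lemma~\ref{le:CJ}, it suffices to extract a sound scheme from a
model of $\psi$ in $\fN'$ whose domain is the set of blocks.

Let $E$ be the set of blocks in a support of this model, and fix an order on $E$.
By Lemma~\ref{le:second}, the truth of an atom
$\langle x_1,\ldots,x_j\rangle\in R$, for blocks outside $E$, depends only on the
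isomorphism type over $E$ of the decorated set $E\cup\{x_1,\ldots,x_j\}$ with the
tuple named.

Every finite $k$-decorated set $S$ can be embedded among the blocks outside $E$
so that the following holds. For nonempty $S'\subseteq S$ with $|S'|\leq k$, and
for $E'\subseteq E$, the decoration of $S'\cup E'$ consists of the enumerations
in the decoration of $S'$, each followed by $E'$ in the fixed order. This is a
legitimate decoration, as its stabilizer is isomorphic to that of the decoration
of $S'$. Under these embeddings, the truth of an atom depends only on the
isomorphism type of the $k$-decorated set $\{x_1,\ldots,x_j\}$ with the tuple
named. This defines a scheme. It is sound, because the interpretation it gives
to each $S$ is a restriction of a model of $\psi$. \qed
\end{proof}

For example, a $\{2\}$-good subgroup of $\Sym(4)$ has odd order and hence a fixed
point. This gives Tarski's implication $\Ch_2\to\Ch_4$. On the other hand, when
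$J$ is infinite a $2$-decorated set is a tournament, and no scheme linearly orders
a cyclic triangle. This gives the independence of $\OP$ from $\ACf$, which goes
back to L\"auchli \cite{Lau64}.

\section{Formalization of universal principles in $\TLQSR$}\label{sec:expr}

Ordered tuples can be eliminated in favour of the three sorts of \cite{CN13}. In
$\TLQSR$, a formula $(\forall z_1)\ldots(\forall z_n)\varphi_0$ may occur under
universal set quantifiers provided it is \emph{linked}: whenever $\varphi_0$
fails, each $z_i$ belongs to one of the quantified sets.\footnote{We use the
syntax of \cite{CN13} and none of its decidability statements. The papers
\cite{CN12,CN15} impose a stricter linking condition.}

Let $\varphi=(\forall z_1)\ldots(\forall z_n)\varphi_0$ have arities at most $k$.
Let $\zeta_k$ say that the sets $X_1,\ldots,X_k$ are pairwise disjoint, that the
members of the collection $A$ are pairwise disjoint, and that each member of $A$
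meets each $X_l$ in exactly one point. The inner quantifiers needed here range
over points of a quantified set, so $\zeta_k$ is a $\TLQSR$-formula.

In a model of $\zeta_k$, a tuple $(W_1,\ldots,W_j)$ of members of $A$, with
$j\leq k$, is determined by its \emph{code} $\bigcup_{l\leq j}(W_l\cap X_l)$. That
$Z$ is this code is expressed by the linked formula
\[
(\forall z)\Bigl(z\in Z\leftrightarrow
\bigvee_{l=1}^{j}(z\in W_l\wedge z\in X_l)\Bigr).
\]
Introduce a collection variable $A_R$ for each $R$, a set variable $W_i$ for each
$z_i$, and a set variable $Z_a$ for each of the $p$ tuples occurring in
$\varphi_0$. Let $\varphi_0^*$ result from $\varphi_0$ by replacing $z_i=z_j$ with
$W_i=W_j$, and membership of the $a$-th tuple in $R$ with $Z_a\in A_R$. Put
\[
\varphi^*=(\forall W_1)\ldots(\forall W_n)(\forall Z_1)\ldots(\forall Z_p)
(\eta\to\varphi_0^*),
\]
where $\eta$ says that every $W_i$ belongs to $A$ and that every $Z_a$ is the code
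of the corresponding tuple of $W_i$'s.

\begin{proposition}[in $\ZF$]
$[\varphi]$ holds if and only if every model of $\zeta_k$ becomes a model of the
$\TLQSR$-formula $\varphi^*$ under some assignment to the variables $A_R$.
\end{proposition}
\begin{proof}
If $A$ is empty, $\varphi^*$ holds. Otherwise a model of $\varphi$ with domain $A$
yields the $A_R$, by coding. Conversely, given $D$, interpret $\zeta_k$ on
$D\times\{1,\ldots,k\}$ with $X_l=D\times\{l\}$ and
$A=\{\{x\}\times\{1,\ldots,k\}:x\in D\}$. Decoding the $A_R$ gives a model of
$\varphi$ on $D$. \qed
\end{proof}

So the results of Sections~\ref{sec:impl} and~\ref{sec:finite} hold for this
family of extension statements in $\TLQSR$.

\section{Conclusions and future work}\label{sec:concl}

Implication between universal principles is decidable in $\ZFC$. In $\ZF$, assumed
consistent, it is undecidable for every fixed conclusion that $\ZF$ neither proves
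nor refutes. Fixed hypotheses behave differently: the universal consequences of the
finite choice axioms are decidable, while those of $[\varphi_2]$ are not.

We have not characterized the hypotheses whose consequences are decidable, nor
determined the complexity of the problem in Theorem~\ref{th:finite}. Also, the
formulae $\lambda_q$ use tuples of large arity. We do not know whether implication
remains undecidable when only ordered pairs are allowed, as in \cite{CN12}.

\begin{thebibliography}{99}

\bibitem{AK57} L.~Auslander and M.~Kuranishi.
On the holonomy group of locally Euclidean spaces.
\emph{Annals of Mathematics}, 65:411--415, 1957.

\bibitem{BGG97} E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{Bru90} N.~Brunner.
The Fraenkel--Mostowski method, revisited.
\emph{Notre Dame Journal of Formal Logic}, 31(1), 1990.

\bibitem{CC93} D.~Cantone and V.~Cutello.
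Decision procedures for stratified set-theoretic syllogistics.
In \emph{Proc.\ ISSAC'93}, pages 105--110. ACM Press, 1993.

\bibitem{CFO89} D.~Cantone, A.~Ferro, and E.~Omodeo.
\emph{Computable Set Theory}. Clarendon Press, 1989.

\bibitem{CN12} D.~Cantone and M.~Nicolosi Asmundo.
On the satisfiability problem for a 4-level quantified syllogistic and some
applications to modal logic (extended version). arXiv:1209.1943, 2012.

\bibitem{CN13} D.~Cantone and M.~Nicolosi Asmundo.
On the satisfiability problem for a 3-level quantified syllogistic.
arXiv:1304.2412, 2013.

\bibitem{CN15} D.~Cantone and M.~Nicolosi-Asmundo.
The decision problem for a three-sorted fragment of set theory with restricted
quantification and finite enumerations. arXiv:1506.01476, 2015.

\bibitem{COO01} D.~Cantone, E.~Omodeo, and A.~Policriti.
\emph{Set Theory for Computing}. Springer, 2001.

\bibitem{Car14} M.~Carl.
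Structures associated with real closed fields and the axiom of choice.
arXiv:1402.6130, 2014.

\bibitem{FO78} A.~Ferro and E.~G. Omodeo.
An efficient validity test for formulae in extensional two-level syllogistic.
\emph{Le Matematiche}, 33:130--137, 1978.

\bibitem{Gau70} R.~J. Gauntt.
Axiom of choice for finite sets: a solution to a problem of Mostowski.
\emph{Notices of the American Mathematical Society}, 17:454, 1970.

\bibitem{GK72} Y.~Gurevich and I.~Koryakov.
Remarks on Berger's paper on the domino problem.
\emph{Siberian Mathematical Journal}, 13:319--321, 1972.

\bibitem{HL71} J.~D. Halpern and A.~L\'evy.
The Boolean prime ideal theorem does not imply the axiom of choice.
In \emph{Axiomatic Set Theory}, Proc.\ Sympos.\ Pure Math.\ XIII, Part~I,
pages 83--134. AMS, 1971.

\bibitem{Jec73} T.~Jech.
\emph{The Axiom of Choice}. North-Holland, 1973.

\bibitem{Jec03} T.~Jech.
\emph{Set Theory}. Third edition, Springer, 2003.

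\bibitem{KTV23} T.~K\'atay, L.~M. T\'oth, and Z.~Vidny\'anszky.
The CSP dichotomy, the axiom of choice, and cyclic polymorphisms.
arXiv:2310.00514, 2023.

\bibitem{Lau64} H.~L\"auchli.
The independence of the ordering principle from a restricted axiom of choice.
\emph{Fundamenta Mathematicae}, 54:31--43, 1964.

\bibitem{Mos45} A.~Mostowski.
Axiom of choice for finite sets.
\emph{Fundamenta Mathematicae}, 33:137--168, 1945.

\bibitem{Pin76} D.~Pincus.
Two model theoretic ideas in independence proofs.
\emph{Fundamenta Mathematicae}, 92:113--130, 1976.

\bibitem{Plo69} J.~M. Plotkin.
Generic embeddings.
\emph{Journal of Symbolic Logic}, 34:388--394, 1969.

\bibitem{Ram30} F.~P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society (2)}, 30:264--286, 1930.

\bibitem{RTW16} D.~Rorabaugh, C.~Tardif, and D.~Wehlau.
Logical compactness and constraint satisfaction problems.
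arXiv:1609.05221, 2016.

\bibitem{Tru73} J.~Truss.
Finite axioms of choice.
\emph{Annals of Mathematical Logic}, 6:147--176, 1973.

\end{thebibliography}

\end{document}
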